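# The Computational Price of Interleaving in Online Multitask Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multitask classification when the $K$ task vectors have norm at most $R$, separate the data with margin one, and lie in an unknown subspace of fixed dimension. With unlimited time, $O(R^2+K\log R)$ mistakes suffice, in whatever order the tasks are visited. We show that, under lattice assumptions, the order matters for polynomial-time learners.

Cut time into at most $L$ intervals, add up the numbers of distinct tasks in the intervals, and let $I_L$ be the largest possible total. When the margins within each task agree up to a constant factor, we give a deterministic polynomial-time algorithm making $O(\log R)\,I_L$ mistakes, with $L=R^{O(1)}$. Conversely, suppose that continuous LWE is exponentially hard. Then, on every task order of polynomial length, every polynomial-time learner can be forced to make $I_L/3$ mistakes, with $L=\lfloor R^c\rfloor$ and $c>0$ depending on the two polynomials. This holds even if the task vectors lie in a plane and all margins are almost equal. For such tasks, with $K$ a large enough polynomial in $R$, the cost per task is $O(\log R)$ if they arrive one after another and $R^{\Omega(1)}$ if they take turns.

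## 1 Introduction

Related tasks should be cheaper to learn together than separately. Cavallanti, Cesa-Bianchi and Gentile [8] made this precise for online linear classification, in a protocol where an adversary selects one of $K$ tasks at each step. Following [12], their multitask Perceptron encodes relatedness in an interaction matrix supplied in advance, and its guarantees hold for all orders of the tasks. They ask how the interaction can be adapted to the data, and what lower bounds hold for related tasks. Adapting to the best interaction matrix is posed again in [9].

We consider these questions for a basic kind of unknown relatedness: the task vectors lie in a common subspace of small dimension $r$. This is the structure that spectral co-regularization is meant to exploit [8, 14, 16]. If the task vectors have norm at most $R$ and margin one, independent Perceptrons pay up to $R^2$ mistakes per task. An exponential-time learner pays $O(\log R)$ per task, plus a one-time cost. Can an efficient learner obtain this saving?

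Earlier results suggest that the order of the tasks should not affect the answer. For finitely many experts, Abernethy, Bartlett and Rakhlin [1] gave an efficient near-optimal algorithm for tasks presented one after another, and Koolen, Adamskiy and Warmuth [15] handled arbitrary orders. Herbster, Pasteris and Tse [13] obtained order-independent bounds for a few hidden linear classifiers, provided these take the values $\pm1$ on every instance. With i.i.d. data, efficient algorithms for shared subspaces are known under distributional assumptions [5], and a computational separation is known for a specially constructed concept class [4].

We prove an upper bound and a conditional lower bound showing that the order does affect the answer. Both are stated for each individual order, in terms of one combinatorial quantity $I_L$, defined in Section 2. To our knowledge, this is the first computational separation between sequential and interleaved presentation of related linear tasks.

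Section 3 records the bound for unlimited time. In Section 4 we introduce the *frame Perceptron*, in which $K$ kernel Perceptrons interact through a shared matrix. For fixed $r$ and a bounded ratio between margins, it runs in polynomial time and makes $O(\log R)\,I_L$ mistakes, with $L=R^{O(1)}$.

Section 5 contains the main result. If continuous LWE is exponentially hard, polynomial-time learners make $I_L/3$ mistakes with $L=R^{\Omega(1)}$, already for $r=2$. A subexponential assumption on ordinary LWE gives an $L$ that exceeds every power of $\log R$. The hard sequences are also separated by just two distinct task vectors, with at most one large margin per task. Section 6 draws the consequences.

The lower bound uses an idea from the hardness of learning *noisy* halfspaces [10, 11, 19]: a polynomial can reproduce pseudorandom labels on all but a small fraction of the examples. Our sequences must have no noise at all, and we use interleaving to remove it. A task absorbs one failure of the polynomial in its single free parameter, and then retires. Retirement may expose the secret behind the labels, but only after that secret has served all the other tasks and been replaced. That secrets may be disclosed over time in the online model goes back to Blum [6].

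## 2 Learning protocol and notation

We use the protocol of [8]. At step $t=1,\dots,T$ the learner sees a task $i_t\in\{1,\dots,K\}$ and an instance $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It predicts a label, and then sees the true label $y_t\in\{-1,1\}$. We write $m$ for the number of mistakes and call $(i_1,\dots,i_T)$ the *schedule*.

Let $r\ge1$, $R\ge2$ and $k\ge0$ be integers, and let $\rho\ge1$. A sequence belongs to $\mathcal S(r,R,\rho,k)$ if there are task vectors $u_1,\dots,u_K$ such that:

- they span a space of dimension at most $r$, and $\|u_i\|\le R$ for all $i$;
- every margin $y_tu_{i_t}^\top x_t$ is at least $1$;
- in each task, at most $k$ steps have margin larger than $\rho$.

The learner knows $r,R,\rho,k$, but not the subspace. The last condition is vacuous when $\rho=R$. Since each $u_i$ can be scaled down separately, it only restricts the ratio between margins within a task.

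The *interleaving number* of a schedule is
$$I_L=\max\ \sum_j\bigl|\{i_t:t\in J_j\}\bigr|,$$
where the maximum is over partitions of $\{1,\dots,T\}$ into at most $L$ intervals $J_1,J_2,\dots$

Suppose that, for every cut point, at most $B$ tasks occur on both sides. A task is counted once, plus at most once for each cut it straddles, so
$$I_L\le K+(L-1)B. \tag{1}$$
A *sequential* schedule presents each task in one contiguous block, and has $B\le1$. The *round-robin* schedule $1,\dots,K,1,\dots,K,\dots$ has $I_L=KL$ whenever $T\ge KL$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. We set $\operatorname{sgn}(0)=1$.

## 3 Learning with unlimited time

Our benchmark is a vote over interaction matrices. The argument is standard; see [13] for a similar one.

**Theorem 1** *There is a learner that, on every sequence in $\mathcal S(r,R,R,0)$, satisfies*
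$$m\le 12r^2R^2+3rK\log_2(2rR+1).$$

**Remark** Order $\log R$ mistakes per task are unavoidable, even in $\mathcal S(2,R,2,0)$ with $d=2$. Let $u_i=\frac R2(c,1)$, where $c$ is known to lie in $[\mu-\ell,\mu+\ell]$, initially $[-1,1]$. Present $x=\frac4{R\ell}(1,-\mu)$ with a uniformly random label $y$, and restrict $c$ to $\mu+y[\ell/2,\ell]$. The margin lies in $[1,2]$, and $\ell$ is divided by four. This can be repeated while $\ell\ge6/R$.

**Proof of Theorem 1:** Among the $u_i$, choose a basis of their span that has maximum volume. By Cramer's rule, each $u_i$ has coefficients in $[-1,1]$ in this basis. Round them to multiples of $1/(rR)$, padding with zeros, to get $c_i\in[-1,1]^r$. This moves $u_i$ by at most $1/2$.

The instances $c_{i_t}\otimes x_t$ have squared norm at most $r$. The concatenated basis has squared norm at most $rR^2$ and separates them with margin $1/2$. The Perceptron therefore makes at most $4r^2R^2$ mistakes on them.

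Run one Perceptron for each of the $n=(2rR+1)^{rK}$ choices of $(c_1,\dots,c_K)$. Weighted Majority [17] makes at most $3(m^*+\log_2n)$ mistakes when the best of $n$ experts makes $m^*$. ∎

## 4 The frame Perceptron algorithm

Once the subspace is known, $r$ well-chosen examples of a task form a coordinate system for it. Coordinates in this system are ratios of determinants. Our algorithm learns the squares of these determinants, treating them as values of a linear function in a larger space. This is a linearization in the spirit of [2]. The examples are selected by the exchange rule used for barycentric spanners [3].

A *list* is a tuple $b=(b_1,\dots,b_\ell)$ of vectors in $\mathbb R^d$, with $0\le\ell\le r$. Let $\wedge b$ be the vector of $\ell\times\ell$ minors of the $d\times\ell$ matrix $b$. We view it in the space with one coordinate for each subset of $\{1,\dots,d\}$ of size at most $r$. The empty list gives the unit vector of the empty subset. By the Cauchy–Binet formula,
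$$(\wedge b)^\top(\wedge b')=\det(b^\top b') \tag{2}$$
for lists of equal length. For lists of different lengths the inner product is zero.

A *frame* is a tuple $F=(b^0,\dots,b^k)$ of $k+1$ lists. The frame of empty lists is written $\varnothing$. For a symmetric matrix $\Theta$, define
$$\omega(F)=(\wedge b^0)\otimes\cdots\otimes(\wedge b^k),\qquad \Theta[F]=\omega(F)^\top\Theta\,\omega(F).$$

A list of length $\ell$ has $\min\{\ell+1,r\}$ *slots*: its occupied positions and, if $\ell<r$, the next free one. Write $F_{j\leftarrow v}$ for the frame obtained by putting $v$ in slot $j$ of $F$, replacing any occupant. Since $\omega(F_{j\leftarrow v})$ is linear in $v$,
$$Q_F(v,v')=\sum_{j}\omega(F_{j\leftarrow v})^\top\Theta\,\omega(F_{j\leftarrow v'})$$
is a symmetric bilinear form. Here and below, $j$ ranges over the slots of $F$. We do not need $Q_F$ to be positive semidefinite.

Set
$$q=r(k+1),\qquad N=\lceil4rq\rho^2\rceil,\qquad \eta=\frac2{N^2R^{4q}},\qquad L_0=2^qN^2R^{4q}.$$
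A frame has at most $q$ slots. If its vectors have norm at most $R$, then Hadamard's inequality gives
$$\|\omega(F)\|\le R^q. \tag{3}$$

---

**Parameters:** $r,R,\rho,k$.

**Initialization:** $\Theta=\omega(\varnothing)\omega(\varnothing)^\top$. Every task has state $(\varnothing,0,0)$.

At step $t$, let $(F,v,n)$ be the state of task $i_t$, and let $\tilde x=Rx_t$. Predict $\operatorname{sgn}Q_F(v,\tilde x)$. If the prediction is wrong:

1. **Exchange.** If $\Theta[F_{j\leftarrow\tilde x}]>2\Theta[F]$ for some slot $j$, change the state to $(F_{j\leftarrow\tilde x},0,0)$.
2. **Local update.** Otherwise, set $v\leftarrow v+y_t\tilde x$ and $n\leftarrow n+1$.
3. **Shared update.** If now $n=N$, let $\bar v=v/N$ and
$$Z=r\rho^2\sum_j\omega(F_{j\leftarrow\bar v})\,\omega(F_{j\leftarrow\bar v})^\top-\omega(F)\,\omega(F)^\top .$$
Set $\Theta\leftarrow\Theta+\eta Z$, restore the diagonal entry $\Theta[\varnothing]$ to $1$, and reset *every* task to the state $(\varnothing,0,0)$.

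*Figure 1: The frame Perceptron algorithm.*

---

**Theorem 2** *On every sequence in $\mathcal S(r,R,\rho,k)$, the algorithm in Figure 1 satisfies*
$$m\le N\bigl(1+q\log_2(2R^2)\bigr)\,I_{L_0}.$$

**Remark** The algorithm is not told the schedule, and the bound does not depend on $d$. For fixed $r,\rho,k$, inequality (1) gives
$$m=O(K\log R)+B\,R^{O(1)}.$$
Thus the polynomial cost is multiplied only by the number of tasks in progress at the same time.

The proof rests on an inequality that involves the subspace but not the task vector. Let $P$ be the orthogonal projection onto the span of the $u_i$. Let $\operatorname{vol}(b)=\det(b^\top Pb)^{1/2}$ be the volume of the projected list, with value $1$ for the empty list.

**Lemma 3** *Let $u=Pu$ have norm at most $1$. Suppose that $u^\top v\ge1$, and that $|u^\top b_j|\le\rho$ for all members of a list $b$. Then, summing over the slots of $b$,*
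$$\operatorname{vol}(b)^2\le r\rho^2\sum_j\operatorname{vol}(b_{j\leftarrow v})^2 .$$

**Proof:** We may assume $\operatorname{vol}(b)>0$. Write $Pv=\sum_{j\le\ell}\alpha_jPb_j+h$, with $h$ orthogonal to all the $Pb_j$. If $\ell=r$, then $h=0$.

Projecting onto the span of the $Pb_j$ cannot increase volume. Hence $\operatorname{vol}(b_{j\leftarrow v})\ge|\alpha_j|\operatorname{vol}(b)$ for $j\le\ell$. The free slot, if there is one, gives volume $\|h\|\operatorname{vol}(b)$. Finally,
$$1\le u^\top Pv\le\rho\Bigl(\sum_{j\le\ell}|\alpha_j|+\|h\|\Bigr).$$
At most $r$ of these terms are nonzero, so the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 2:** We first define a reference matrix. Fix an ordered orthonormal basis of the range of $P$, and consider the frames $G$ whose lists are all subsequences of it. There are at most $2^q$ of them, and the vectors $\omega(G)$ are orthonormal. Thus $\Theta^*=\sum_G\omega(G)\omega(G)^\top$ is an orthogonal projection. By (2) and Cauchy–Binet,
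$$\Theta^*[F]=\prod_{l=0}^k\operatorname{vol}(b^l)^2 .$$
In particular $\Theta^*[\varnothing]=1$. Initially $\|\Theta-\Theta^*\|_F^2\le2^q-1$.

The shared updates divide time into *epochs*, in each of which $\Theta$ is constant. At the start of an epoch every task has $\Theta[F]=1$. Exchanges only increase this value.

Consider a shared update caused by task $i$. Its vector $v$ was built by $N$ local updates with the same frame $F$. Each of them followed a mistake, so $y_tQ_F(v,\tilde x)\le0$ at that time. No exchange was possible, so $Q_F(\tilde x,\tilde x)\le2q\,\Theta[F]$. Summing the increments of $Q_F(v,v)$ gives $Q_F(v,v)\le2qN\,\Theta[F]$. Therefore
$$\langle\Theta,Z\rangle\le\Bigl(\frac{2rq\rho^2}N-1\Bigr)\Theta[F]\le-\frac12. \tag{4}$$

Now put $u=u_i/R$, so that $u^\top\bar v\ge1$. The vectors in $F$ come from distinct steps of task $i$, and at most $k$ of those steps have margin above $\rho$. One of the $k+1$ lists therefore satisfies the hypothesis of Lemma 3. Multiply its inequality by the squared volumes of the other lists. The slots of those other lists contribute nonnegative terms to $\langle\Theta^*,Z\rangle$, so
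$$\langle\Theta^*,Z\rangle\ge0. \tag{5}$$

Since $\|\bar v\|\le R$, inequality (3) gives $\|Z\|_F\le(rq\rho^2+1)R^{2q}\le NR^{2q}/2$. Together with (4) and (5), this yields
$$\|\Theta+\eta Z-\Theta^*\|_F^2-\|\Theta-\Theta^*\|_F^2\le-\eta+\frac{\eta^2N^2R^{4q}}4=-\frac1{N^2R^{4q}}.$$
Restoring $\Theta[\varnothing]$ cannot increase the distance to $\Theta^*$. There are thus at most $(2^q-1)N^2R^{4q}$ shared updates, and at most $L_0$ epochs.

It also follows that the spectral norm of $\Theta$ never exceeds $1+\sqrt{2^q-1}\le2^q$. By (3), $\Theta[F]\le(2R^2)^q$. Each exchange more than doubles $\Theta[F]$, so a task makes at most $q\log_2(2R^2)$ exchanges in an epoch. It makes at most $N$ mistakes with each successive frame, counting the mistake that replaces the frame.

Each task that occurs in an epoch therefore causes at most $N(1+q\log_2(2R^2))$ mistakes in that epoch. Summing over epochs proves the theorem. ∎

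### 4.1 Implementation in dual variables

The matrix $\Theta$ is a linear combination of at most $1+(q+1)L_0$ matrices $\omega(G)\omega(G)^\top$. It suffices to store these frames $G$ and their coefficients. By (2), each inner product $\omega(G)^\top\omega(F)$ is either zero or a product of $k+1$ determinants of order at most $r$. A step therefore takes $q^{O(1)}dL_0$ arithmetic operations. This is polynomial in $d$, $R$ and $\rho$ for fixed $r$ and $k$.

## 5 A lower bound for every schedule

The frame Perceptron restarts all tasks whenever it revises the shared matrix. Theorem 1 shows that unlimited time avoids this cost. We now show that efficient learners must pay a cost of the same form.

We use two cryptographic problems with security parameter $\lambda$. In each, a secret $s$ is drawn once, followed by independent samples $(a,z)$. The noise $\nu$ in a sample is Gaussian with mean zero and variance $1/(2\pi\lambda^2)$.

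- **Continuous LWE** [7]. The secret is uniform on the unit sphere of $\mathbb R^\lambda$, $a\sim\mathcal N(0,I/(2\pi))$, and $z=2\sqrt\lambda\,s^\top a+\nu \pmod 1$.
- **LWE** [18]. The modulus $p$ is an odd prime in $[\lambda^2,2\lambda^2]$, the vectors $s$ and $a$ are uniform in $\mathbb Z_p^\lambda$, and $z=s^\top a/p+\nu\pmod1$.

In a *null* sample, $a$ has the same law, while $z$ is uniform and independent of $a$. A problem is *$h$-hard* if, for all large $\lambda$, no circuit of size $2^{h(\lambda)}$ distinguishes a sequence of its samples from null samples with advantage above $2^{-h(\lambda)}$.

**Assumption A.** Continuous LWE is $\kappa\lambda$-hard for some $\kappa>0$.

**Assumption B.** LWE is $\lambda^\alpha$-hard for some $\alpha\in(1/2,1)$.

Both problems admit quantum reductions from worst-case lattice problems in dimension $\lambda$ with polynomial approximation factors [7, 18]. The best algorithms we know for those problems take exponential time.

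A learner has *size* $M$ if its whole run can be computed by a randomized circuit with $M$ gates. The circuit may depend on the schedule. We suppress the rounding of real inputs to $\operatorname{poly}(\lambda)$ bits, for which the margin estimates below leave constant slack.

**Theorem 4** *Fix $\rho>1$ and $C\ge1$. Under Assumption A there is $c\in(0,1)$ such that the following holds for all large $R$, with $L=\lfloor R^c\rfloor$ and $d=R$. For every schedule of length $T\le R^C$ and every learner of size at most $R^C$, there is a sequence in $\mathcal S(2,R,\rho,0)$ with that schedule on which*
$$\mathbb E\,m\ge I_L/3 .$$
*The same sequence belongs to $\mathcal S(2,R,\rho,1)$ with only two distinct task vectors.*

*Under Assumption B the same holds with $L=\lfloor\exp((\ln R)^\beta)\rfloor$, for every fixed $0<\beta<2-1/\alpha$.*

**Remark** The sequence is drawn from a distribution that does not depend on the learner or its predictions. Also, restricting the margins only strengthens a lower bound. The theorem therefore applies to ordinary large-margin sequences.

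The next lemma turns a sample into an instance with two linear functions. The first approximates the label, and the second bounds the error of the first.

**Lemma 5** *Let $H=2\lambda$ for continuous LWE and $H=\lambda p$ for LWE. Let $D\le\lambda$ be a positive even integer. There is a map $\phi$, independent of the secret, from pairs $(a,z)$ to the unit ball of $\mathbb R^{d_0}$, where $d_0\le(6H/D)^D$. It is computable in time $\operatorname{poly}(d_0,\lambda)$. For each secret $s$ there are vectors $w,w'$ with*
$$\|w+\theta w'\|\le(D+1)(18H/D)^D\qquad(|\theta|\le1)$$
*such that, for a sample $(a,z)$ with secret $s$, a label $y\in\{-1,1\}$, and $x=\phi\bigl(a,z+\frac{1-y}4\bigr)$:*

*(i) Except with probability $2e^{-\lambda}$, we have $|\nu|\le\lambda^{-1/2}$ and*
$$\bigl|y\,w^\top x-\cos(2\pi\nu)\bigr|\le w'^\top x. \tag{6}$$

*(ii) The probability that $w'^\top x>2^{-D}$ is at most $\varepsilon=2\exp\bigl(-D^2/(2400\lambda)\bigr)$.*

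**Proof:** We first find vectors $\xi=\xi(a)$ and $\sigma=\sigma(s)$ of dimension at most $H$, with $\|\sigma\|\le H$. They will be such that $g=\sigma^\top\xi$ satisfies $z=g+\nu\pmod1$ and
$$\Pr(\|\xi\|>1)\le e^{-\lambda},\qquad \Pr(|g|>\tau)\le2e^{-\tau^2/(2\lambda)}\quad(\tau>0). \tag{7}$$

For continuous LWE, take $\xi=a/\sqrt\lambda$ and $\sigma=2\lambda s$. Then $g$ is Gaussian with variance $2\lambda/\pi$. The first bound in (7) follows from $\mathbb E\,e^{\pi\|a\|^2/2}=2^{\lambda/2}$.

For LWE, index coordinates by pairs $(j,\ell)\in\{1,\dots,\lambda\}\times\mathbb Z_p$. Put $\xi_{j,\ell}=\lambda^{-1/2}\mathbf 1\{a_j=\ell\}$. Let $\sigma_{j,\ell}$ be $\sqrt\lambda$ times the representative of $\ell s_j/p$ modulo $1$ in $(-1/2,1/2)$. Then $\|\xi\|=1$, and $g$ is a sum of $\lambda$ independent symmetric variables in $(-1/2,1/2)$. Hoeffding's inequality gives (7).

Let $\psi_j$ be the feature map of the homogeneous polynomial kernel of degree $j$, with one coordinate per monomial. Thus $\psi_j(\sigma)^\top\psi_j(\xi)=g^j$ and $\|\psi_j(\xi)\|=\|\xi\|^j$. Define
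$$\phi(a,z)=\frac1{\sqrt{D+1}}\Bigl(\bigl(\cos(\tfrac{j\pi}2-2\pi z)\,\psi_j(\xi)\bigr)_{0\le j<D},\ \psi_D(\xi)\Bigr),$$
except that $\phi=0$ if $\|\xi\|>1$. Let
$$w=\sqrt{D+1}\Bigl(\bigl(\tfrac{(2\pi)^j}{j!}\psi_j(\sigma)\bigr)_{0\le j<D},\ 0\Bigr),\qquad
w'=\sqrt{D+1}\Bigl(0,\ \tfrac{(2\pi)^D}{D!}\psi_D(\sigma)\Bigr).$$
The dimension is at most $\binom{H+D}D\le(6H/D)^D$. The norm bound follows from $(2\pi H)^j/j!\le(2\pi eH/D)^D$ for $j\le D$.

Write $z'=z+(1-y)/4$, and suppose $\|\xi\|\le1$. Then $w^\top x$ is the Taylor polynomial of degree $D-1$, centered at zero, of $\tau\mapsto\cos(\tau-2\pi z')$, evaluated at $\tau=2\pi g$. Since $D$ is even, its error is at most $(2\pi g)^D/D!=w'^\top x$. Also $\cos(2\pi(g-z'))=y\cos(2\pi\nu)$. This proves (6), and (i) follows because $\Pr(|\nu|>\lambda^{-1/2})\le2e^{-\pi\lambda}\le e^{-\lambda}$.

Finally, $w'^\top x\le(2\pi e|g|/D)^D$, which is at most $2^{-D}$ unless $|g|>D/(4\pi e)$. Since $32\pi^2e^2<2400$, statement (ii) follows from (7). ∎

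We call an example *bad* if the conclusion of (i) fails. We say that it *overflows* if $w'^\top x>2^{-D}$. With high probability there will be no bad examples at all. Overflows are much more frequent, and the task vectors must accommodate them.

**Proof of Theorem 4:** We may assume $\rho\le2$. The distinguishers constructed below have size at most $R^{C'}$, where $C'$ depends only on $C$. Take $C'\ge2C+2$.

*Parameters.* We choose $\lambda$ and an even $D\le\lambda$, both tending to infinity with $R$, such that
$$(20H/D)^D\le R,\qquad L\varepsilon\le\frac14,\qquad \min\{2^{h(\lambda)},e^\lambda\}\ge R^{C'}. \tag{8}$$

Under Assumption A, fix a small $\delta>0$. Let $\lambda=\lfloor\ln R/(\delta\ln(40/\delta))\rfloor$, and let $D$ be the largest even integer not exceeding $\delta\lambda$. The first condition holds because $D\ln(40\lambda/D)$ increases with $D$ for $D\le\lambda$. The third holds if $\delta$ is small enough in terms of $\kappa$ and $C'$. Since $D^2/\lambda=(1+o(1))\delta^2\lambda$, the second holds with $c=\delta/(2500\ln(40/\delta))$.

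Under Assumption B, choose $\alpha'\in(1/2,\alpha)$ with $\beta<2-1/\alpha'$. Let $\lambda=\lfloor(\ln R)^{1/\alpha'}\rfloor$, and let $D$ be the largest even integer not exceeding $\ln R/\ln(40\lambda^3)$. The three conditions follow, respectively, from
$$H\le2\lambda^3,\qquad D^2/\lambda=(\ln R)^{2-1/\alpha'-o(1)},\qquad \lambda^\alpha/\ln R\to\infty.$$

In both cases $L\le1/(4\varepsilon)\le e^{D/2400}$. For large $R$, (8) then implies
$$1+Ld_0\le R,\qquad 2\sqrt L\,(D+1)(18H/D)^D\le R. \tag{9}$$

*The sequence.* Let $J_1,\dots,J_L$ be a partition attaining $I_L$, allowing empty intervals. Reserve one coordinate vector $e_0$ of $\mathbb R^d$, and $L$ further disjoint blocks of $d_0$ coordinates. Draw independent secrets $s_1,\dots,s_L$. Let $w_j,w'_j$ be the vectors of Lemma 5 for $s_j$, placed in block $j$.

All tasks start out *live*. Consider a step $t\in J_j$.

- Suppose $t$ is the first visit to task $i_t$ in $J_j$, and the task is live. Draw a uniform label $y_t$ and a fresh sample $(a,z)$ with secret $s_j$. Present $x_t=\phi\bigl(a,z+\frac{1-y_t}4\bigr)$, placed in block $j$. Call this step a *challenge*. If the example overflows, the task retires permanently after this step.
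- Otherwise, present $x_t=e_0$ and $y_t=1$.

Each task receives at most one challenge per interval, and at most one overflowing example altogether.

*Separability.* Suppose that no example is bad, which has probability at least $1-2Te^{-\lambda}$. For $\theta\in[-1,1]$, put
$$u(\theta)=\sqrt\rho\,\Bigl(e_0+\sum_{j=1}^L(w_j+\theta w'_j)\Bigr).$$
These vectors lie in a plane, and they have norm at most $R$ by (9).

Every $u(\theta)$ has margin $\sqrt\rho$ on the example $(e_0,1)$. On a challenge that does not overflow, (6) gives
$$\left|\frac{y_tu(\theta)^\top x_t}{\sqrt\rho}-1\right|\le\frac{2\pi^2}\lambda+2^{1-D}=o(1).$$
All these margins lie in $[1,\rho]$, *for every* $\theta\in[-1,1]$. A task can therefore choose $\theta$ to suit its one overflowing example, if it has one. Let that example be $(x_t,y_t)$, with $t\in J_j$.

By (6), some $\theta\in[-1,1]$ satisfies $y_t(w_j+\theta w'_j)^\top x_t=\cos(2\pi\nu)$. Its margin also lies in $[1,\rho]$, so the sequence belongs to $\mathcal S(2,R,\rho,0)$.

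Alternatively, take $\theta=y_t$. By (6), the margin is at least $\sqrt\rho\cos(2\pi\nu)\ge1$. Thus the sequence also belongs to $\mathcal S(2,R,\rho,1)$, with task vectors $u(1)$ and $u(-1)$.

*Unpredictability.* Fix $j$. Let $n_j$ be the number of challenges in $J_j$, and let $m_j$ be the number of mistakes on them. By (ii) and (8), a given task is live at the start of $J_j$ with probability at least $3/4$. Hence
$$\mathbb E\,n_j\ge\frac34\bigl|\{i_t:t\in J_j\}\bigr|. \tag{10}$$

We build a distinguisher that receives $T$ samples. It draws $s_1,\dots,s_{j-1}$ itself and simulates the first $j-1$ intervals. It then knows which tasks are live, and so which steps of $J_j$ are challenges. It generates those challenges from its input samples and from its own uniform labels. This does not require $s_j$, because an overflow in $J_j$ affects only later intervals. At the end of $J_j$, it accepts with probability $m_j/T$.

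With genuine samples, the simulation is exact. With null samples, $z+(1-y_t)/4$ is uniform modulo $1$ and independent of $a$, of $y_t$ and of the past. Each challenge label is then independent of everything the learner has seen, and the acceptance probability is $\mathbb E\,n_j/(2T)$. The law of $n_j$ is the same in both cases.

The distinguisher runs the learner once and does $T\operatorname{poly}(R)$ further work. Its coins can be fixed without reducing its advantage. By (8) and the hardness assumption,
$$\mathbb E\,m_j\ge\frac12\,\mathbb E\,n_j-TR^{-C'}.$$
Sum over $j$, use (10), and discard the sequences that contain a bad example. For large $R$,
$$\mathbb E\bigl[m\,\mathbf 1\{\text{no bad example}\}\bigr]\ge\frac38I_L-(LT+2T^2)R^{-C'}\ge\frac13I_L .$$
Some sequence without bad examples therefore causes at least $I_L/3$ mistakes, in expectation over the learner's coins. ∎

## 6 Sequential versus interleaved tasks

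Fix $r\ge2$, $\rho>1$ and $k$, and consider schedules of polynomial length. Under Assumption A, Theorems 2 and 4 place the best mistake bound attainable within a fixed, sufficiently large polynomial time between
$$\tfrac13\,I_{\lfloor R^{c}\rfloor}\qquad\text{and}\qquad O(\log R)\,I_{R^{O(1)}} .$$
Here is a concrete case.

**Corollary 6** *Consider $\mathcal S(2,R,2,0)$ with $d=R$ and $K=R^9$ tasks, each visited $R$ times.*

1. *With unlimited time, the optimal mistake bound is $\Theta(K\log R)$ on every schedule.*
2. *On a sequential schedule, a polynomial-time learner makes $O(K\log R)$ mistakes.*
3. *Under Assumption A, for every polynomial-time learner there is $c>0$ such that its worst-case expected number of mistakes on the round-robin schedule is $\Omega(KR^c)$.*

**Proof:** The first statement is Theorem 1 and its remark. The second follows from Theorem 2 and (1), since $L_0=2^{14}R^8=O(K)$. The third is Theorem 4 with $I_L=KL$. ∎

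The exponent of $K$ can be any larger constant. Hence, under Assumption A, no polynomial-time learner guarantees $KR^{o(1)}+\operatorname{poly}(R,d)$ mistakes on all schedules, even with two hidden classifiers. Under Assumption B, the same holds with $\operatorname{polylog}R$ in place of $R^{o(1)}$.

Either assumption also rules out an efficient zero-one regret bound of order $\sqrt{(R^2+K)T}$, up to logarithms, against two hidden large-margin classifiers. To see this, take the round-robin schedule with $K=R^2$ and $T=KL$. That bound is $o(T)$, whereas Theorem 4 gives regret $T/3$. So some restriction on the comparators, such as the $\pm1$ condition of [13], is needed for a guarantee of this kind.

### 6.1 The role of the rank

Rank two is the smallest rank at which the lower bound can hold. Suppose that all task vectors are multiples of a unit vector $u$. Store the first example $(x',y')$ of each task, and represent its later instances $x$ by $y'x'\otimes x$. The single vector $R^2u\otimes u$ separates these with margin at least one. One Perceptron therefore makes at most $K+R^4$ mistakes, on every schedule and with no upper bound on margins.

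In the other direction, the polynomial degrees in Section 4 cannot all be made independent of $r$.

**Proposition 7** *Under Assumption A, for all $\rho>1$ and $C\ge1$ there are $r$ and $c>0$ such that the following holds for large $R$ and $d=R$. Take a sequential schedule of length $T\le R^C$ with $\lfloor R^{c/2}\rfloor$ steps per task. Every learner of size at most $R^C$ makes at least $T/3$ expected mistakes on some sequence in $\mathcal S(r,R,\rho,0)$ with that schedule.*

**Proof:** Use the parameters in (8), so that $\varepsilon\le R^{-c}$, and put $r=\lceil2(C+1)/c\rceil$. Draw $r$ independent secrets. At each step, draw one uniform label and one sample for each secret. Concatenate the $r$ resulting instances of Lemma 5, and divide by $\sqrt r$. The candidate task vectors are the $\sqrt{r\rho}\,w_j$, each in its own block. Since $r\le L$ for large $R$, the norm and dimension bounds follow from (9).

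With probability $1-o(1)$, no sample is bad. Candidate $j$ then has all margins in $[1,\rho]$ on any task that has no overflow in block $j$. A task has overflows in all $r$ blocks with probability at most $(R^{c/2}\varepsilon)^r\le R^{-C-1}$. The sequence therefore belongs to $\mathcal S(r,R,\rho,0)$ with probability $1-o(1)$.

Replace the $r$ sample streams by null streams, one at a time. Each replacement changes the expected number of mistakes by at most $TR^{-C'}$. At the end, the labels are independent of the instances and this expectation is $T/2$. Averaging over the admissible sequences, as before, finishes the proof. ∎

## 7 Conclusions and open problems

With unlimited time, the adversary's freedom to switch tasks does not prevent learning an unknown subspace at logarithmic cost per task. For efficient learners, at fixed rank and bounded margin ratio, we have bounded the cost from above and, under lattice assumptions, from below, by the interleaving number of the schedule.

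Three questions remain. First, the two bounds use different powers of $R$ for $L$, and the exponent in Theorem 4 decreases as the learner's polynomial running time grows. We do not know whether one positive exponent works against all polynomial-time learners. Second, Theorem 2 needs separable data, and it is useful only when few margins in a task are much larger than the rest. We have not determined the efficient mistake bound for sequential tasks with unrestricted margins. Third, the additive term of the frame Perceptron is a large polynomial. It would be useful to know how close it can come to the $O(R^2)$ of Theorem 1.

## References

[1] J. Abernethy, P. Bartlett and A. Rakhlin. Multitask learning with expert advice. *COLT*, 2007.

[2] S. Arora and R. Ge. New algorithms for learning in presence of errors. *ICALP*, 2011.

[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

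[4] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112.

[5] M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

[6] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 1994.

[7] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

[8] G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Linear algorithms for online multitask classification. *COLT*, 2008. Journal version: *JMLR* 11:2901–2934, 2010.

[9] N. Cesa-Bianchi, P. Laforgue, A. Paudice and M. Pontil. Multitask online mirror descent. *TMLR*, 2022. arXiv:2106.02393.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[11] I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

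[12] T. Evgeniou, C. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. *JMLR*, 2005.

[13] M. Herbster, S. Pasteris and L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020. arXiv:2008.07055.

[14] S. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012. arXiv:0910.0610.

[15] W. Koolen, D. Adamskiy and M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

[16] P. Laforgue, A. Della Vecchia, N. Cesa-Bianchi and L. Rosasco. AdaTask: adaptive multitask online learning. arXiv:2205.15802.

[17] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

[19] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
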